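\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{PIR from GRS-Coded Storage with Two Colluding Servers: The Linear Capacity for $N\geq MK$ and the Capacity of the $(2,4,2,2)$ Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one out of $M$ files, each encoded by an $(N,K)$-MDS code on $N$ servers, any $T$ of which may collude (MDS-TPIR). For $M=T=2$, $N\geq K+2$ and generalized Reed-Solomon (GRS) storage, Sun, Tao, Xu and Zhang achieved the rate $\frac{N^2-N}{N^2+KN-2K}$ and proved it optimal among linear schemes when $K=2$.

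We improve this result as follows.
\begin{itemize}
\item For $T=2$ and $2\leq K\leq N-2$, we prove an explicit upper bound on the rate of linear schemes, for every $M$ and every scalar MDS code. For GRS codes we attain it with zero error whenever $N\geq MK$. This determines the linear capacity for any number of files in that range. For $M=2$ the bound equals the rate above, for all such $K$ and $N$.
\item For $(M,N,T,K)=(2,4,2,2)$ and the Reed-Solomon code over $\F_4$, we give a nonlinear scheme of rate $8/13$. It beats the linear capacity $3/5$ and meets the converse of Sun and Jafar, so the capacity of this setting is $8/13$.
\item For GRS codes and all $M,K,T\geq2$ with $N\geq K+T$, we give an $\epsilon$-error scheme whose rate exceeds the capacity conjectured by Freij-Hollanti et al.
\end{itemize}
\end{abstract}

\section{Introduction}

{\it Private information retrieval} (PIR), introduced by Chor et al.~\cite{chor}, lets a user fetch a file from a group of servers while hiding which file is wanted. For long files the cost is dominated by the download, and a scheme is judged by its {\it rate}, the file size divided by the download size. In the {\it MDS-TPIR} problem, $M$ files are separately encoded by an $(N,K)$-MDS code, and the request must stay hidden from every set of $T$ servers.

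The capacity is known when $K=1$ or $T=1$~\cite{sj1,sj2,bu}. For $K+T\leq N$ and generalized Reed-Solomon (GRS) storage, Freij-Hollanti et al.~\cite{fghk} achieved the rate $1-\rho$, where $\rho=\frac{K+T-1}{N}$. They conjectured (the {\it FGHK conjecture}) that the capacity is
\[
R_{\mathrm{FGHK}}=\frac{1-\rho}{1-\rho^M}.
\]
Lifting their scheme leads to this rate~\cite{der}, and linear schemes of full support-rank cannot exceed it~\cite{hflh}; see~\cite{sz} for a recent extension to robust and Byzantine servers.

Sun and Jafar~\cite{sj3} refuted the conjecture with a scheme of rate $3/5$ for $(M,N,T,K)=(2,4,2,2)$. They showed that $3/5$ is the best linear rate for their code and that no scheme exceeds $8/13$, and they left the capacity open. Sun, Tao, Xu and Zhang~\cite{stxz} developed this example into the {\it disguise-and-squeeze} scheme. It has rate $\frac{N^2-N}{N^2+KN-2K}$ for $M=T=2$, $N\geq K+2$ and GRS storage, and they proved that this is the linear capacity when $K=2$. Its extension to $M$ files has a rate that tends to zero as $M$ grows. They asked for a version that outperforms the existing schemes when $M\geq3$.

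We find the optimal linear rate for $T=2$ and any number of files, provided that $N\geq MK$. It is
\begin{equation}\label{eq:rstar}
R^*(M,N,K)=\frac{1-\frac{K+1}{N}}{1-\frac{s+1}{2s}\left(\frac{K+s}{N}\right)^M-\frac{s-1}{2s}\left(\frac{K-s}{N}\right)^M},\qquad s=\sqrt{\frac{K(N-K)}{N-1}}.
\end{equation}
Throughout, $M,K,T\geq2$ and $N\geq K+T$. The results are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:pre} fixes the model and states the two results that we quote.
\item For $T=2$, GRS storage and $N\geq MK$, we construct a zero-error linear scheme of rate $R^*>R_{\mathrm{FGHK}}$ (Section~\ref{sec:scheme}).
\item We achieve $8/13$ for $(2,4,2,2)$ with a nonlinear scheme over $\F_4$. This closes the gap left in~\cite{sj3} (Section~\ref{sec:nonlinear}).
\item For $T=2$ and any scalar MDS code, no linear scheme exceeds $R^*$. Hence $R^*$ is the linear capacity of GRS storage when $N\geq MK$, and also when $M=2$ (Section~\ref{sec:converse}).
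\item If an arbitrarily small error probability is allowed, GRS storage supports a rate above $R_{\mathrm{FGHK}}$ for all $M,K,T\geq 2$ with $N\geq K+T$ (Section~\ref{sec:T}).
\end{itemize}
Some values are compared below.
\begin{center}
\begin{tabular}{c|c|c|l}
$(M,N,T,K)$ & earlier rate & this paper & optimal among\\\hline
$(2,4,2,2)$ & $3/5$ \cite{sj3,stxz} & $8/13\approx0.615$ & all schemes\\
$(3,6,2,2)$ & $4/7\approx0.571$ \cite{der,hflh} & $45/77\approx0.584$ & linear schemes\\
$(3,9,2,3)$ & $81/133\approx0.609$ \cite{der,hflh} & $18/29\approx0.621$ & linear schemes
\end{tabular}
\end{center}

\section{Preliminaries}\label{sec:pre}

Write $[n]=\{1,\dots,n\}$ and $\vv_t(z)=(1,z,\dots,z^{t-1})^\top$.

\subsection{Problem setting}

The files $W_1,\dots,W_M$ are independent and uniform in $\F^{\ell\times K}$, where $\F$ is a finite field. Each has $L=K\ell$ symbols. Server $n$ stores $W_1g_n,\dots,W_Mg_n$, where any $K$ of the vectors $g_1,\dots,g_N\in\F^K$ are independent. We call this a {\it scalar MDS code}. For a GRS code the servers can divide out the column multipliers, so we take $g_n=\vv_K(\alpha_n)$ with distinct $\alpha_n\in\F$.

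A user who wants $W_\theta$ sends each server a random query, independent of the files. The joint distribution of any $T$ queries must not depend on $\theta$. Each answer is a function of the query and the data at that server. The user must always recover $W_\theta$, except in Section~\ref{sec:T}. The rate is $L/D$, where $D$ is the expected number of downloaded symbols, maximized over $\theta$.

A scheme is {\it linear} if each query specifies a list of tuples $(q_1,\dots,q_M)$ of row vectors in $\F^\ell$, and server $n$ returns $\sum_mq_mW_mg_n$ for each tuple. Public randomness is regarded as part of every query, so the schemes of~\cite{stxz} are linear. The {\it linear capacity} of a code is the supremum of the rates of linear schemes over all $\ell$.

A linear scheme over an extension field of $\F$, with the same $g_n$, is also a linear scheme over $\F$ with longer files and the same rate. When constructing linear schemes we may therefore assume that $\F$ is as large as we like.

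\subsection{A brief review of two known results}

\begin{fact}[{\cite[Section IV]{stxz}}]\label{fact:two}
For $M=T=2$, $N\geq K+2$ and GRS storage, there is a linear scheme of rate $\frac{N^2-N}{N^2+KN-2K}$.
\end{fact}

\begin{fact}[{\cite{sj3}; see also \cite[Section VI-B]{stxz}}]\label{fact:813}
For $(M,N,T,K)=(2,4,2,2)$ and any MDS storage code, every scheme, linear or not, has rate at most $8/13$.
\end{fact}

\subsection{The rate $R^*$}

Let $T=2$, so that $\rho=(K+1)/N$. Since $2\leq K\leq N-2$, we have $1<s<\min\{K,N-K\}$. Let $\sigma$ equal $s$ with probability $\frac{s+1}{2s}$ and $-s$ otherwise, and write $\av{\cdot}$ for the average over $\sigma$. Put $\lambda=(K+\sigma)/N\in(0,1)$. Then
\[
\av{\sigma}=1,\qquad\av{\lambda}=\rho,\qquad R^*=\frac{1-\rho}{1-\av{\lambda^M}}.
\]
Strict convexity gives $\av{\lambda^M}>\rho^M$, so $R^*>R_{\mathrm{FGHK}}$. Also $\av{\lambda^2}=(K^2+2K+s^2)/N^2$, which gives $R^*(2,N,K)=\frac{N^2-N}{N^2+KN-2K}$. We will use two identities, each of which expands to $(N-1)\sigma^2=K(N-K)$:
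\begin{align}
(N-K)(\sigma-1)\lambda&=(K-1)\sigma(1-\lambda),\label{eq:id1}\\
(K+(N-1)\sigma)\lambda&=K(1+\sigma).\label{eq:id2}
\end{align}

\section{A new MDS-TPIR scheme for $M$ files}\label{sec:scheme}

In this section $T=2$ and the code is GRS. We use three earlier ideas. Undesired queries are polynomials in the evaluation point~\cite{fghk}. Queries are sorted by the files they involve~\cite{sj1,der}. Each desired query vector goes to $K$ servers, and the resulting overlaps are imitated by undesired vectors common to all servers~\cite{sj3,stxz}. The new step is to arrange such overlaps on all subsets of files at once.

\subsection{An example for $(M,N,T,K)=(3,6,2,2)$}

We first describe the dimensions in one instance of the general construction. Each server answers $385$ linear queries. After a change of basis, two colluding servers see the following.
\begin{itemize}
\item Each has $323$ queries unrelated to anything else: $8$ involving all three files, $50$ for each pair of files, and $55$ for each single file.
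\item The other $62$ come in twins, one query at each server. For each file, $2$ twins have equal coefficients on that file only. For each pair of files, $13$ twins agree on exactly that pair. The last $17$ agree on all files.
\end{itemize}
This description does not involve $\theta$.

If $\theta=3$, the user secretly splits the $385$ dimensions into blocks of sizes $60,120,120,85$. On the first three blocks the coefficients of $W_1$ and $W_2$ have degree at most one in $\alpha_n$. On the last block they are constant and have rank $30$. The interference thus has dimension at most $3\cdot300+2\cdot30=960$. It is determined by $160$ answers per server that do not involve $W_3$. The other $225$ answers per server yield $W_3$, so the rate is $225/385=45/77$.

\subsection{Preparations}

A {\it template} for the index $\theta$ consists of $d$-dimensional spaces $A_1,\dots,A_N$, spaces $E_1,\dots,E_M$, and linear maps $f_{m,n}:A_n\to E_m$. To run it, the user independently draws a uniform ordered basis of each $A_n$ and a linear map $\phi_m:E_m\to\F^\ell$ for each $m$. The $\phi_m$ are all uniform among injective maps ({\it mode I}), or all uniform among arbitrary linear maps ({\it mode II}). Server $n$ receives the tuple $(\phi_mf_{m,n}(x))_{m\in[M]}$ for each basis vector $x$. By linearity the user learns
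\[
a_n(x)=\sum_{m}\phi_m(f_{m,n}(x))\,W_mg_n\qquad\text{for all }x\in A_n.
\]
For a set $\cT$ of servers, let $R_m$ be the kernel of the map $\sum_{n\in\cT}f_{m,n}:\bigoplus_{n\in\cT}A_n\to E_m$.

\begin{definition}\label{def:view}
Let $e=(e_0,\dots,e_{M-1})$ and $w=(w_1,\dots,w_M)$. The set $\cT$ has a \emph{view of type $(e,w)$} if the spaces $A_n$, $n\in\cT$, have bases that are partitioned into
\begin{itemize}
\item $e_{|S|}$ \emph{free vectors} with label $S$ in $A_n$, for each $n\in\cT$ and each $S\subsetneq[M]$, and
\item $w_{|S|}$ \emph{twins} $(x,x')\in A_i\times A_j$ with label $S$, for each $i<j$ in $\cT$ and each nonempty $S\subseteq[M]$,
\end{itemize}
such that each $R_m$ is spanned by those free vectors and those twin differences $x-x'$ whose labels contain $m$.
\end{definition}

\begin{lemma}\label{lem:privacy}
Suppose that in the templates for all $\theta$, every set of $T$ servers has a view of the same type $(e,w)$. Then the scheme is $T$-private, in either mode.
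\end{lemma}
\begin{IEEEproof}
Fix $\cT$. Use the labelled bases to identify each $A_n$, $n\in\cT$, with $\F^d$ so that the spaces $R_m$ do not depend on $\theta$. The maps $\phi_m\circ\sum_{n\in\cT}f_{m,n}$, $m\in[M]$, are independent. Each is uniform among the linear maps whose kernel equals $R_m$ (mode I) or contains $R_m$ (mode II). The queries to $\cT$ are a fixed function of these maps and of independent uniform bases of $\F^d$.
\end{IEEEproof}

We often need to spread work evenly. Given integers $n_1,\dots,n_r\in[N]$ with sum $Nh$, lay intervals of these lengths end to end around the cycle of servers. This gives sets of sizes $n_1,\dots,n_r$ such that every server lies in exactly $h$ of them. We call this {\it dealing}.

\begin{lemma}\label{lem:pencil}
Let $r,t,h\geq0$ be integers with $h\leq r$ and $Nh=(K+1)r+t$. There are a $t\times(r+t)$ matrix $P(z)=P_0+zP_1$, of rank $t$ for every $z\in\F$, subspaces $H_n\subseteq\ker P(\alpha_n)$ of dimension $h$, and a linear surjection $\tau:\F^{r+t}\otimes\F^{K+1}\to\F^t\otimes\F^K$ such that
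\[
\tau(x\otimes\vv_{K+1}(\alpha_n))=P(\alpha_n)x\otimes g_n\quad\text{for all }x,n,\qquad
\ker\tau=\sum_nH_n\otimes\vv_{K+1}(\alpha_n).
\]
\end{lemma}
\begin{IEEEproof}
Since $t\leq(N-K-1)r$, we can write $t=\delta_1+\dots+\delta_r$ with $0\leq\delta_i\leq N-K-1$. Let $P(z)$ be block diagonal, with $i^{\mathrm{th}}$ block
\[
(x_0,\dots,x_{\delta_i})\mapsto(x_1-zx_0,\dots,x_{\delta_i}-zx_{\delta_i-1}).
\]
This block is onto, and its kernel is spanned by $\vv_{\delta_i+1}(z)$. Deal block $i$ to $K+1+\delta_i$ servers. Let $H_n$ be spanned by the kernel vectors, at $z=\alpha_n$, of the $h$ blocks dealt to $n$.

Define $\tau(x\otimes y)=P_0x\otimes y'+P_1x\otimes y''$, where $y'$ and $y''$ consist of the first and the last $K$ entries of $y$. The first formula follows. It shows that $\tau$ is onto, so $\dim\ker\tau=(K+1)(r+t)-Kt=Nh$. It also shows that $\ker\tau$ contains each $H_n\otimes\vv_{K+1}(\alpha_n)$. The entries of $\vv_{\delta_i+1}(z)\otimes\vv_{K+1}(z)$ include $1,z,\dots,z^{K+\delta_i}$, so its values at $K+1+\delta_i$ distinct points are independent. Hence these subspaces together span $Nh$ dimensions.
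\end{IEEEproof}

\begin{lemma}\label{lem:numbers}
Let $N\geq MK$. There are nonnegative integers $e_0,\dots,e_{M-1},w_1,\dots,w_M$, all divisible by $\binom{N-1}{K-1}$, such that, with $e_M=w_0=0$ and $t_k=w_k+w_{k+1}$,
\begin{align}
Ne_{k+1}&=(K+1)(e_k+e_{k+1})+t_k,&&1\leq k\leq M-2,\label{eq:n1}\\
(N-1)w_{k+1}&=(K-1)(e_k+t_k),&&0\leq k\leq M-1,\label{eq:n2}\\
Ne_1&=(K+1)(e_0+e_1+t_0)+K\sum_{k=1}^{M-1}\tbinom{M-1}{k}t_k.\label{eq:n3}
\end{align}
Moreover, $d=\sum_{k=0}^{M-1}\binom{M-1}{k}(e_k+e_{k+1}+t_k)$ and $d_H=\sum_{k=0}^{M-1}\binom{M-1}{k}e_{k+1}$ satisfy $1-d_H/d=R^*$.
\end{lemma}
\begin{IEEEproof}
The conditions are homogeneous, so a nonnegative rational solution suffices. For $0\leq k\leq M$ put
\[
\varepsilon_k=\av{\lambda^k(1-\lambda)^{M-k}}>0,\qquad\omega_k=\av{(\sigma-1)\lambda^k(1-\lambda)^{M-k}}.
\]
These are rational because $\sigma^2$ and $\av\sigma$ are. Multiply the identity $N\lambda=(K+1)+(\sigma-1)$ and the identity~\eqref{eq:id1} by $\lambda^k(1-\lambda)^{M-1-k}$, and average. For $0\leq k\leq M-1$ this gives
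\begin{align}
N\varepsilon_{k+1}&=(K+1)(\varepsilon_k+\varepsilon_{k+1})+\omega_k+\omega_{k+1},\label{eq:m1}\\
(N-K)\omega_{k+1}&=(K-1)(\varepsilon_k+\omega_k).\label{eq:m2}
\end{align}
Take $e_0=\varepsilon_0+\omega_0$, $e_k=\varepsilon_k$ for $1\leq k\leq M-1$, and $w_k=\omega_k$ for $1\leq k\leq M$. Then \eqref{eq:n1} and \eqref{eq:n2} follow from \eqref{eq:m1} and \eqref{eq:m2}. Since
\[
\sum_{k=0}^{M-1}\tbinom{M-1}{k}(\omega_k+\omega_{k+1})=\av{\sigma-1}=0,
\]
the sum in \eqref{eq:n3} equals $-(\omega_0+\omega_1)$, and \eqref{eq:n3} becomes the case $k=0$ of \eqref{eq:m1}. The binomial theorem gives $d=1-\av{\lambda^M}$ and $d_H=\rho-\av{\lambda^M}$, so $1-d_H/d=R^*$.

It remains to check the signs. Let $\chi(x)=\ln\frac{1+x}{1-x}$ and $\lambda_\pm=(K\pm s)/N$. We have
\[
\omega_k=\frac{s^2-1}{2s}\left(\lambda_+^k(1-\lambda_+)^{M-k}-\lambda_-^k(1-\lambda_-)^{M-k}\right).
\]
Thus $\omega_k\geq0$ if and only if $k\,\chi(\frac sK)\geq(M-k)\,\chi(\frac{s}{N-K})$. On $[0,1)$ the function $\chi$ is increasing and convex, and $\chi(0)=0$. As $N-K\geq(M-1)K$,
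\[
(M-1)\,\chi\Big(\frac{s}{N-K}\Big)\leq\chi\Big(\frac{(M-1)s}{N-K}\Big)\leq\chi\Big(\frac sK\Big).
\]
So $\omega_k\geq0$ for all $k\geq1$. Finally $e_0=\frac{N-K}{K-1}\omega_1\geq0$ by \eqref{eq:m2}.
\end{IEEEproof}

\subsection{The general scheme for $T=2$ and $N\geq MK$}

Fix $\theta$ and let $\Omega=[M]\setminus\{\theta\}$. Below, $S$ ranges over the subsets of $\Omega$ and $k=|S|$. With the numbers of Lemma~\ref{lem:numbers}, every server uses the space
\[
A_n=A=\bigoplus_SA^S,\qquad A^S=\F^{e_k+e_{k+1}+t_k}.
\]
We write $x^S$ for the component of $x\in A$ in $A^S$, and put $A^+=\bigoplus_{S\neq\emptyset}A^S$.

\subsubsection{The queries for the undesired files}
For $S\neq\emptyset,\Omega$, apply Lemma~\ref{lem:pencil} with $(r,t,h)=(e_k+e_{k+1},t_k,e_{k+1})$, as \eqref{eq:n1} permits. This gives $P_S(z):A^S\to\F^{t_k}$ and subspaces $H_n^S\subseteq\ker P_S(\alpha_n)$. For $S=\Omega$, let $P_\Omega:A^\Omega\to\F^{t_{M-1}}$ be a surjection independent of $z$, and let $H_n^\Omega=0$.

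For $m\in\Omega$, let $f_{m,n}$ be the direct sum over $S$ of the maps
\begin{equation}\label{eq:undesired}
x^S\mapsto\begin{cases}P_S(\alpha_n)x^S,&m\in S,\\(x^S,\alpha_nx^S),&m\notin S.\end{cases}
\end{equation}
Let $E_m$ be the sum of the images of $f_{m,1},\dots,f_{m,N}$.

\subsubsection{The squeezing phase}
Define
\[
J=\bigoplus_{S\neq\Omega}\left(A^S\otimes\F^{K+1}\right)\oplus\left(\F^{t_{M-1}}\otimes\F^K\right),\qquad
\Phi_n(x)=\left(\big(x^S\otimes\vv_{K+1}(\alpha_n)\big)_{S\neq\Omega},\ P_\Omega x^\Omega\otimes g_n\right)\in J.
\]
The maps \eqref{eq:undesired} have degree at most one in $\alpha_n$, and they equal $P_\Omega$ on $A^\Omega$. So for $m\in\Omega$, the tensor $f_{m,n}(x)\otimes g_n$ is the image of $\Phi_n(x)$ under a linear map that does not depend on $n$. Consequently,
\begin{equation}\label{eq:cancel}
\sum_n\Phi_n(x_n)=0\quad\Longrightarrow\quad\sum_na_n(x_n)=\sum_n\phi_\theta(f_{\theta,n}(x_n))\,W_\theta g_n.
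\end{equation}

\begin{claim}\label{claim:H}
There are $e_1$-dimensional subspaces $H_n^\emptyset\subseteq A$ with $H_n^\emptyset\cap A^+=0$ such that the spaces $H_n=\bigoplus_SH_n^S$ satisfy $\sum_n\Phi_n(H_n)=J$.
\end{claim}
\begin{IEEEproof}
Let $\bar J$ be the quotient of $J$ by the sum of all $\Phi_n(H_n^S)$ with $S\neq\emptyset$. By Lemma~\ref{lem:pencil}, $\bar J$ is the direct sum of $e_0+e_1+t_0$ copies of $\F^{K+1}$ and $\sum_{k\geq1}\binom{M-1}{k}t_k$ copies of $\F^K$. Each $P_S(\alpha_n)$ is onto. So for every copy and every $n$, some $\Phi_n(x)$ equals $\vv_{K+1}(\alpha_n)$, respectively $\vv_K(\alpha_n)$, in that copy and vanishes in the others. Deal each copy to as many servers as its dimension. By \eqref{eq:n3}, we obtain vectors $x_{n,1},\dots,x_{n,e_1}$ for each $n$ such that the $\Phi_n(x_{n,i})$ form a basis of $\bar J$.

Let $b_1,\dots,b_{e_1}$ be distinct unit vectors of $A^\emptyset$, and replace $x_{n,i}$ by $x_{n,i}+\xi b_i$ with $\xi\in\F$. The determinant of the images in $\bar J$ is a polynomial in $\xi$ that is nonzero at $\xi=0$. For each $n$, the $A^\emptyset$-components of the new vectors have an $e_1\times e_1$ minor that is monic in $\xi$. Over a large field, some $\xi$ is a root of none of these $N+1$ polynomials. Let $H_n^\emptyset$ be the span of the new vectors of server $n$.
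\end{IEEEproof}

For each $n$, fix a complement $\widetilde A_n$ of $A^+$ in $A$ that contains $H_n^\emptyset$.

\subsubsection{The disguising phase}
For each $S$ and each $K$-subset $B\subseteq[N]$, take a coordinate space $Y_B^S$ of dimension $(e_k+t_k)/\binom{N-1}{K-1}$. Put
\[
E_\theta=\bigoplus_{S,B}Y_B^S,\qquad\ell=\dim E_\theta,\qquad Y_n^S=\bigoplus_{B\ni n}Y_B^S.
\]
Then $\dim Y_n^S=e_k+t_k$. By \eqref{eq:n2}, $\dim(Y_i^S\cap Y_j^S)=w_{k+1}$ for $i\neq j$.

For $S\neq\emptyset$, let $\psi_S:\bigoplus_BY_B^S\to\F^{t_k}$ be given by a Vandermonde matrix, so that any $t_k$ of its columns are independent. Then $\psi_S$ is surjective on each $Y_n^S$ and injective on each $Y_i^S\cap Y_j^S$. The spaces $A^S/H_n^S$ and $Y_n^S$ have equal dimension, and $P_S(\alpha_n)$ and $\psi_S$ map them onto $\F^{t_k}$. Hence there is a surjection $f_{\theta,n}:A^S\to Y_n^S$ with kernel $H_n^S$ and
\begin{equation}\label{eq:lift}
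\psi_S(f_{\theta,n}(x))=P_S(\alpha_n)x\qquad\text{for all }x\in A^S.
\end{equation}
On $\widetilde A_n$, let $f_{\theta,n}$ be any surjection onto $Y_n^\emptyset$ with kernel $H_n^\emptyset$. This defines $f_{\theta,n}$ on $A=\widetilde A_n\oplus A^+$, with kernel $H_n$. By \eqref{eq:lift}, two queries in $A^S$ that agree on the desired file also agree on every file in $S$.

\begin{claim}\label{claim:view}
Every pair of servers $\{i,j\}$ has a view of type $(e,w)$.
\end{claim}
\begin{IEEEproof}
For $S\neq\emptyset$, choose the following vectors of $A^S$ at the two servers.
\begin{enumerate}
\item For each $y$ in a basis of $Y_i^S\cap Y_j^S$, take a twin $(x,x')$ with $f_{\theta,i}(x)=f_{\theta,j}(x')=y$. Label these $w_{k+1}$ twins $S\cup\{\theta\}$. By \eqref{eq:lift}, $P_S(\alpha_i)x=P_S(\alpha_j)x'=\psi_S(y)$.
\item Extend the independent vectors $\psi_S(y)$ to a basis of $\F^{t_k}$. For each added vector $u$, take a twin with $P_S(\alpha_i)x=P_S(\alpha_j)x'=u$. Label these $w_k$ twins $S$.
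\item For $n\in\{i,j\}$, take a basis of $H_n^S$ as $e_{k+1}$ free vectors with label $S\cup\{\theta\}$. Extend it to a basis of $\ker P_S(\alpha_n)$ by $e_k$ free vectors with label $S$.
\end{enumerate}
At each of the two servers these vectors form a basis of $A^S$.

In $\widetilde A_i$ and $\widetilde A_j$, lift a basis of $Y_i^\emptyset\cap Y_j^\emptyset$ to $w_1$ twins, and take bases of $H_i^\emptyset$ and $H_j^\emptyset$ as free vectors. Label all of these $\{\theta\}$. Complete each basis with $e_0$ free vectors labelled $\emptyset$. Every label now occurs as often as Definition~\ref{def:view} requires.

If $f_{\theta,i}(x)=f_{\theta,j}(x')$, the common value lies in $\bigoplus_S(Y_i^S\cap Y_j^S)$. So $R_\theta$ is spanned by $H_i$, $H_j$ and the differences of the twins whose labels contain $\theta$.

Now let $m\in\Omega$. By \eqref{eq:undesired} and $\alpha_i\neq\alpha_j$, we have $f_{m,i}(x)=f_{m,j}(x')$ if and only if
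\[
x^S=(x')^S=0\ \text{ for all }S\not\ni m,\qquad P_S(\alpha_i)x^S=P_S(\alpha_j)(x')^S\ \text{ for all }S\ni m.
\]
So $R_m$ is spanned by all the free vectors and twin differences chosen in the blocks $A^S$ with $m\in S$. These are exactly the ones whose labels contain $m$.
\end{IEEEproof}

\begin{theorem}\label{thm:scheme}
Let $M,K\geq2$, $T=2$ and $N\geq MK$. For every GRS storage code there is a zero-error linear scheme of rate $R^*(M,N,K)$.
\end{theorem}
\begin{IEEEproof}
We run the templates in mode I, which requires $\dim E_m\leq\ell$. For $m\in\Omega$ the map $f_{m,n}$ is affine in $\alpha_n$, so the images of $f_{m,1}$ and $f_{m,2}$ span $E_m$. Claim~\ref{claim:view} for the pair $\{1,2\}$ gives $\dim E_m=2d-\dim R_m=2d-\dim R_\theta\leq\ell$. Privacy now follows from Claim~\ref{claim:view} and Lemma~\ref{lem:privacy}.

Let $i\in[N]$ and $x\in A$. By Claim~\ref{claim:H}, $\Phi_i(x)=\sum_n\Phi_n(h_n)$ for some $h_n\in H_n=\ker f_{\theta,n}$. By \eqref{eq:cancel},
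\begin{equation}\label{eq:decode}
a_i(x)-\sum_na_n(h_n)=\phi_\theta(f_{\theta,i}(x))\,W_\theta g_i.
\end{equation}
So for $y\in Y_B^S$ the user knows $\phi_\theta(y)W_\theta g_i$ for all $K$ servers $i\in B$, and hence knows $\phi_\theta(y)W_\theta$. Since $\phi_\theta$ is bijective, this recovers $W_\theta$.

Finally, $L=K\ell=\sum_{n,S}\dim Y_n^S=N(d-d_H)$ and $D=Nd$. The rate is $R^*$ by Lemma~\ref{lem:numbers}.
\end{IEEEproof}

\begin{remark}
The twins violate the full support-rank condition, so Theorem~\ref{thm:scheme} is consistent with the converse results of~\cite{hflh,sz}.
\end{remark}

\section{Squeezing half a symbol}\label{sec:nonlinear}

We now beat the rate of Fact~\ref{fact:two} at $(2,4,2,2)$. A quadratic term in the answers confines one interference symbol in $\F_4$ to two values. The answers are linear over $\F_2$ but not over $\F_4$. Giving up linearity over the code alphabet is known to help in the repair of storage codes~\cite{gw,ct,sun}.

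\subsubsection{Files and storage code}
Index the servers by $\alpha\in\F_4=\{0,1,\gamma,\gamma^2\}$. Each file consists of four polynomials $p_1,r_1,p_2,r_2$ over $\F_4$ of degree at most one, so $L=8$. Server $\alpha$ stores their values at $\alpha$. This is the $(4,2)$ Reed-Solomon code.

\subsubsection{The disguising phase}
Independently for each file, the user draws $(a,b)$ uniformly from $\F_4^*\times\F_4$ and sends server $\alpha$ the element
\[
c(\alpha)=\begin{cases}a\alpha^2+b,&\text{if the file is desired},\\a\alpha+b,&\text{otherwise}.\end{cases}
\]
Squaring permutes $\F_4$. So in both cases any two servers see a uniformly random ordered pair of distinct elements, and the scheme is private.

\subsubsection{The squeezing phase}
For each file and for $t=1,2$, server $\alpha$ computes
\[
Z_t(\alpha)=p_t(\alpha)+c(\alpha)r_t(\alpha)+r_t(\alpha)^2.
\]
Write $Z_t^{(m)}$ for the value belonging to file $m$. The answers are as follows.
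\begin{center}
\begin{tabular}{c|l|c}
server & answer & symbols\\\hline
$0$ and $1$ & $Z_1^{(1)},\ Z_2^{(1)},\ Z_1^{(2)},\ Z_2^{(2)}$ & $4$ each\\
$\gamma$ & $Z_1^{(1)}+Z_1^{(2)},\ Z_2^{(1)}+Z_2^{(2)},\ Z_1^{(1)}+\gamma Z_2^{(1)}$ & $3$\\
$\gamma^2$ & $Z_1^{(1)}+Z_1^{(2)},\ Z_2^{(1)}+Z_2^{(2)}$ & $2$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:813}
For $(M,N,T,K)=(2,4,2,2)$, the largest rate over all MDS storage codes and all schemes is $8/13$. It is attained with zero error for the Reed-Solomon code over $\F_4$.
\end{theorem}
\begin{IEEEproof}
The download is $13$ symbols, so by Fact~\ref{fact:813} it suffices to decode. Write $r_t(\alpha)=u_t+v_t\alpha$, so that $r_t(\alpha)^2=u_t^2+v_t^2\alpha^2$.

For the undesired file, $Z_t$ is a polynomial of degree at most two in $\alpha$. Its coefficient of $\alpha^2$ is
\[
av_t+v_t^2=a^2\beta_t,\qquad\text{where }\beta_t=\frac{v_t}{a}+\Big(\frac{v_t}{a}\Big)^2\in\F_2.
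\]
The answer of server $\gamma$ determines $Z_1(\gamma)+\gamma Z_2(\gamma)$ for both files. The user thus knows the undesired polynomial $Z_1+\gamma Z_2$ at $0,1,\gamma$, and finds its coefficient $a^2(\beta_1+\gamma\beta_2)$. This reveals both bits $\beta_1,\beta_2$. Together with the values at $0$ and $1$, they determine the undesired $Z_1$ and $Z_2$. By subtraction the user obtains the desired $Z_1$ and $Z_2$ at all four points.

For the desired file,
\[
Z_t(\alpha)=av_t\alpha^3+(au_t+v_t^2)\alpha^2+\big(p_t(\alpha)+br_t(\alpha)+u_t^2\big).
\]
Four values determine this polynomial. Its coefficients give first $v_t$, then $u_t$, and then $p_t$.
\end{IEEEproof}

\section{A converse bound for any number of files}\label{sec:converse}

Let $T=2$, and consider a linear scheme for any scalar MDS code. Let $Q_n\subseteq(\F^\ell)^M$ be the span of the tuples sent to server $n$, and let $\pi_k$ be the projection onto the first $k$ files. Define
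\[
d_k=\frac1N\sum_n\mathbb E\dim\pi_kQ_n,\qquad
c_k=\frac{1}{N(N-1)}\sum_{i\neq j}\mathbb E\dim\frac{\pi_kQ_i+\pi_kQ_j}{\pi_kQ_i}.
\]
Each term involves at most two queries, so by privacy these numbers do not depend on $\theta$. We have $d_0=c_0=0$ and $D\geq Nd_M$.

The first inequality below follows the conditioning argument of~\cite{sj3,stxz}. For $k=0$ and $K=2$, the second is the bound on overlaps proved there. Its general form is what allows an induction over the files.

\begin{lemma}\label{lem:rec}
For $0\leq k\leq M-1$,
\begin{align}
Nd_{k+1}&\geq L+Kd_k+c_k,\label{eq:A}\\
Kd_{k+1}+(N-1)c_{k+1}&\geq L+K(d_k+c_k).\label{eq:B}
\end{align}
\end{lemma}
\begin{IEEEproof}
Take $\theta=k+1$ and fix the queries. Put
\[
X_n=\pi_{k+1}Q_n,\quad U_n=\pi_kQ_n,\quad\Sigma_X=\sum_nX_n\otimes g_n,\quad\Sigma_U=\sum_nU_n\otimes g_n.
\]
As linear forms in the files, the answers span $\sum_nQ_n\otimes g_n$. By correctness this space contains the $L$-dimensional space of all linear forms in $W_{k+1}$, and so does its projection $\Sigma_X$. That space is the kernel of the projection from $k+1$ files to $k$ files. Therefore, for every $i$,
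\begin{align}
\dim\Sigma_X&=L+\dim\Sigma_U,\label{eq:e1}\\
\dim(\Sigma_X+X_i\otimes\F^K)&=L+\dim(\Sigma_U+U_i\otimes\F^K).\label{eq:e2}
\end{align}

Let $I$ be a set of $K-1$ servers, and let $i\neq j$ lie outside $I$. By the MDS property, some linear form $\eta$ on $\F^K$ vanishes on $g_n$ exactly for $n\in I$. The map $\mathrm{id}\otimes\eta$ sends $\Sigma_U$ onto a space containing $U_i+U_j$, and it kills the direct sum of the $U_n\otimes g_n$, $n\in I$. So \eqref{eq:e1} gives
\[
\sum_n\dim X_n\geq L+\sum_{n\in I}\dim U_n+\dim(U_i+U_j).
\]
Averaging over $I,i,j$ and the queries proves \eqref{eq:A}.

Next let $I$ be a set of $K$ servers with $i\notin I$. Modulo $X_i\otimes\F^K$, the space $\Sigma_X$ is the sum of the spaces $\frac{X_i+X_j}{X_i}\otimes g_j$, $j\neq i$. The same holds with $U$ in place of $X$, and the summands with $j\in I$ are independent. So \eqref{eq:e2} gives
\[
K\dim X_i+\sum_{j\neq i}\dim\frac{X_i+X_j}{X_i}\geq L+K\dim U_i+\sum_{j\in I}\dim\frac{U_i+U_j}{U_i}.
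\]
Averaging over $I,i$ and the queries proves \eqref{eq:B}.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
Let $M\geq2$, $T=2$ and $2\leq K\leq N-2$. For every scalar MDS code, every linear scheme has rate at most $R^*(M,N,K)$.
\end{theorem}
\begin{IEEEproof}
By $N\lambda=K+\sigma$ and \eqref{eq:id2}, the sequences
\[
\bar d_k=\frac{L\,(1-\av{\lambda^k})}{N-K-1},\qquad\bar c_k=\frac{L\,(1-\av{\sigma\lambda^k})}{N-K-1}
\]
satisfy \eqref{eq:A} and \eqref{eq:B} with equality, and they vanish at $k=0$. Put
\[
x_k=N(d_k-\bar d_k),\qquad y_k=K(d_k-\bar d_k)+(N-1)(c_k-\bar c_k).
\]
In these variables Lemma~\ref{lem:rec} reads
\[
x_{k+1}\geq\frac{K(N-2)}{N(N-1)}x_k+\frac{1}{N-1}y_k,\qquad
y_{k+1}\geq\frac{K(N-K-1)}{N(N-1)}x_k+\frac{K}{N-1}y_k.
\]
The coefficients are positive and $x_0=y_0=0$, so $x_k,y_k\geq0$ for all $k$. Hence $D\geq Nd_M\geq N\bar d_M=L/R^*$.
\end{IEEEproof}

Theorems~\ref{thm:scheme} and~\ref{thm:converse}, together with Fact~\ref{fact:two}, give the exact value.

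\begin{theorem}\label{thm:main}
Let $M\geq2$, $T=2$ and $2\leq K\leq N-2$. If $N\geq MK$ or $M=2$, then the linear capacity of every $(N,K)$ GRS code is the number $R^*(M,N,K)$ in~\eqref{eq:rstar}.
\end{theorem}

\section{Larger colluding sets and shorter codes}\label{sec:T}

We now allow any $T\geq2$ and any $N\geq K+T$, with GRS storage and $\rho=(K+T-1)/N$. We use only twins that agree on all files. This is enough to beat $R_{\mathrm{FGHK}}$, although we do not claim that the rate is optimal.

Let $b=\binom{N-1}{K-1}$, and let $\Lambda$ be a sufficiently large multiple of $bN^M$. Put $w_M=(K+T-1)b$, $w_k=0$ for $k<M$, and
\[
e_0=\Lambda(1-\rho)^M-b(T-1)(K+T-2),\qquad e_k=\Lambda\rho^k(1-\rho)^{M-k}\quad(1\leq k\leq M-1).
\]
Then
\begin{align}
Ne_{k+1}&=(K+T-1)(e_k+e_{k+1}),\qquad1\leq k\leq M-2,\label{eq:t1}\\
Ne_1&=(K+T-1)(e_0+e_1)+w_M(T-1)(K+T-2).\label{eq:t2}
\end{align}

Let $u_n=\sum_{t=0}^{T-2}\alpha_n^tX_t$, a linear form in $T-1$ indeterminates. Any $T-1$ of these forms are independent. For a set $\cT$ of $T$ servers, the products $u_iu_j$ with $i<j$ in $\cT$ are also independent. Indeed, at a nonzero common zero of the $T-2$ forms indexed by $\cT\setminus\{i,j\}$, the only one of these products that does not vanish is $u_iu_j$.

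\subsubsection{The queries for the undesired files}
Fix $\theta$, and keep the notation $\Omega$, $S$, $k$. The space $A_n$ is the direct sum of the blocks below. For $m\in\Omega$, the map $f_{m,n}$ is the direct sum of the indicated maps.
\begin{itemize}
\item For each $S\subsetneq\Omega$, a block $A^S=\F^{e_k+e_{k+1}}$. Here $x\mapsto0$ if $m\in S$, and $x\mapsto x\otimes\vv_T(\alpha_n)$ if $m\notin S$.
\item $w_M$ {\it twin blocks}, each with a basis $\{x_{nj}:j\in[N]\setminus\{n\}\}$. Here $x_{nj}\mapsto u_nu_j$.
\item A {\it pure block} of dimension $e_{M-1}-w_M(N-T)$, which is mapped to zero.
\end{itemize}
The total dimension is $d=\Lambda(1-\rho^M)+b(T-1)$.

\subsubsection{The squeezing phase}
Let $\Phi_n$ send $x\in A^S$ to $x\otimes\vv_{K+T-1}(\alpha_n)$, send $x_{nj}$ to $u_j\otimes\vv_{K+T-2}(\alpha_n)$, and vanish on the pure block. Its target $J$ has a summand $A^S\otimes\F^{K+T-1}$ for each $S\subsetneq\Omega$, and a summand $\F^{T-1}\otimes\F^{K+T-2}$ for each twin block. The tensors $\vv_T(\alpha_n)\otimes g_n$ and $u_n\otimes g_n$ have degrees at most $K+T-2$ and $K+T-3$ in $\alpha_n$. Hence \eqref{eq:cancel} holds again.

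For $S\neq\emptyset,\Omega$, deal each unit vector of $A^S$ to $K+T-1$ servers. By \eqref{eq:t1}, this gives $e_{k+1}$-dimensional spaces $H_n^S\subseteq A^S$ whose images span $A^S\otimes\F^{K+T-1}$.

The rest of $J$ consists of $e_0+e_1$ copies of $\F^{K+T-1}$ and $w_M(T-1)$ copies of $\F^{K+T-2}$. Each server $n$ can produce its Vandermonde vector in any one copy, because the $u_j$ with $j\neq n$ span $\F^{T-1}$. By \eqref{eq:t2}, the proof of Claim~\ref{claim:H} applies. It gives $e_1$-dimensional spaces $H_n^\emptyset\subseteq A_n$ that project injectively to $A^\emptyset$, such that the spaces $H_n=\bigoplus_{S\subsetneq\Omega}H_n^S$ satisfy $\sum_n\Phi_n(H_n)=J$. We have $\dim H_n=\Lambda(\rho-\rho^M)$.

\subsubsection{The disguising phase}
The space $H_n$ meets the sum of the twin blocks trivially. We define $f_{\theta,n}$ by listing a basis of $E_\theta$, whose elements we call symbols. For each twin block and each pair $\{i,j\}\subseteq[N]$, take a symbol $y_{\{i,j\}}$, and put $f_{\theta,n}(x_{nj})=y_{\{n,j\}}$. Let $f_{\theta,n}$ vanish on $H_n$. Let it send a basis of a complement of these subspaces to new symbols, used by server $n$ only. Each server then uses
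\[
d'=d-\dim H_n=\Lambda(1-\rho)+b(T-1)
\]
symbols. Put $L=Nd'$, so that $\ell=\binom NKd'/b$ is an integer.

\begin{theorem}\label{thm:T}
Let $M,K,T\geq2$ and $N\geq K+T$, and let the storage code be GRS. There is a number $R>R_{\mathrm{FGHK}}$ such that, for every $\epsilon>0$, some $T$-private linear scheme has rate $R$ and error probability at most $\epsilon$.
\end{theorem}
\begin{IEEEproof}
Run the templates in mode II. The rate is
\[
R=\frac{d'}{d}=\frac{\Lambda(1-\rho)+b(T-1)}{\Lambda(1-\rho^M)+b(T-1)}>\frac{1-\rho}{1-\rho^M}.
\]

For privacy, fix a set $\cT$ of $T$ servers and label bases as follows.
\begin{enumerate}
\item In each twin block, give the twins $(x_{ij},x_{ji})$, $i<j$ in $\cT$, the label $[M]$.
\item At server $i\in\cT$, the kernel of the map $x_{ij}\mapsto u_j$ on a twin block has dimension $N-T$ and is complementary to these twin vectors. Bases of these kernels and of the pure block give $e_{M-1}$ free vectors with label $\Omega$.
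\item For $S\subsetneq\Omega$, label a basis of $H_i^S$ by $S\cup\{\theta\}$. Add $e_k$ free vectors of $A^S$ with label $S$, so that the $A^S$-components of all these vectors form a basis of $A^S$.
\end{enumerate}
The only symbols used twice within $\cT$ are the $y_{\{i,j\}}$ with $i,j\in\cT$. So $R_\theta$ is spanned by the $H_i$ and the twin differences.

Let $m\in\Omega$. A block $A^S$ with $m\in S$ lies in $R_m$. A block $A^S$ with $m\notin S$ contributes nothing to $R_m$, since the vectors $\vv_T(\alpha_i)$, $i\in\cT$, are independent. By the independence of the products $u_iu_j$, the other blocks contribute exactly the span of the twin differences and of the free vectors labelled $\Omega$. Thus $\cT$ has a view of type $(e,w)$, and Lemma~\ref{lem:privacy} applies.

As in \eqref{eq:decode}, the user learns $\phi_\theta(y)W_\theta g_n$ for every symbol $y$ used by server $n$. Decoding succeeds if these $L$ vectors $\phi_\theta(y)\otimes g_n$ are independent. Their determinant is a polynomial of degree at most $L$ in the entries of $\phi_\theta$. We exhibit a point where it is nonzero.

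Attach each $K$-subset of $[N]$ to $d'/b$ of the $\ell$ unit vectors of $\F^\ell$. Every server then belongs to the subsets of exactly $d'$ unit vectors. Send the $w_M\binom N2$ symbols $y_{\{i,j\}}$ to distinct unit vectors whose subsets contain $i$ and $j$; this is possible because $K\geq2$ and $\Lambda$ is large. Send the other symbols of server $n$ bijectively to those of its $d'$ unit vectors that are not images of its symbols $y_{\{n,j\}}$. Every unit vector is now paired with $K$ distinct $g_n$, so the determinant is nonzero.

By the Schwartz--Zippel lemma, decoding fails with probability at most $L/|\F|$. Since $L$ and $R$ do not depend on $\F$, passing to a large extension field completes the proof.
\end{IEEEproof}

\section{Conclusion}

We determined the linear capacity of GRS storage against two colluding servers when $N\geq MK$ or $M=2$, and the unrestricted capacity of the $(2,4,2,2)$ setting. We also showed that, with vanishing error, the FGHK rate can be exceeded whenever $M,K,T\geq2$ and $N\geq K+T$. The following questions remain open.
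\begin{itemize}
\item For $M\geq3$ and $N<MK$, the bound of Theorem~\ref{thm:converse} still holds, but the numbers $w_k$ in Lemma~\ref{lem:numbers} can be negative. We do not know whether $R^*$ is always attained.
\item Do nonlinear schemes or array codes beat $R^*$ for some $N\geq5$?
\item What is the linear capacity for $T\geq3$? We have no converse matching Theorem~\ref{thm:T}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{sj1} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{sj2} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\bibitem{bu} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.
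\bibitem{fghk} R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, no.~1, 2017; arXiv:1611.02062.
\bibitem{der} R. G. L. D'Oliveira and S. El Rouayheb, ``One-shot PIR: Refinement and lifting,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.
\bibitem{hflh} L. Holzbaur, R. Freij-Hollanti, J. Li, and C. Hollanti, ``Toward the capacity of private information retrieval from coded and colluding servers,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, 2022; arXiv:1903.12552.
\bibitem{sz} R. Sun and Y. Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412, 2026.
\bibitem{sj3} H. Sun and S. A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018; arXiv:1701.07807.
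\bibitem{stxz} R. Sun, R. Tao, J. Xu, and Y. Zhang, ``A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond,'' arXiv:2603.10769, 2026.
\bibitem{gw} V. Guruswami and M. Wootters, ``Repairing Reed-Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.
\bibitem{ct} R. Con and I. Tamo, ``Nonlinear repair of Reed-Solomon codes,'' arXiv:2104.01652, 2021.
\bibitem{sun} H. Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' arXiv:2610.42023, 2026.
\end{thebibliography}
\end{document}
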